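# How Far Can Augmented Optimism Be Improved? A Square-Root Law for Hybrid RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. (2025) approach hybrid reinforcement learning (RL) by handing the offline dataset to an optimistic online algorithm, and they give a matching lower bound on one hard family. We determine how much another learner can gain on an arbitrary instance under an arbitrary behavior policy. The competitor may know the instance, but it must also perform well on models that generate similar offline data. In tabular MDPs, it cannot improve the regret by any power of the sample sizes. In linear bandits it can, but only down to the square root. If the augmented algorithm has regret $R$ and sub-optimality gap $G_0$, then a competitor with regret $B$ and gap $G$ must satisfy $B(B+1)\gtrsim R$ and $G(B+1)\gtrsim G_0$. A two-dimensional example attains both inequalities. With $N_1$ online episodes, every admissible oracle that plays deterministic policies has regret $\tilde\Omega(N_1^{1/2})$ and gap $\tilde\Omega(N_1^{-1/2})$ on this example, whereas the optimal orders are $N_1^{1/4}$ and $N_1^{-3/2}$.

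## 1 Introduction

A hybrid learner receives $N_0$ trajectories from a behavior policy $\rho$ and then interacts with the environment for $N_1$ episodes. It is judged by its online regret and by the sub-optimality gap of its final policy.

Huang et al. (2025) treat both objectives with one procedure: pool the data, act optimistically, and finish with a pessimistic recommendation. Their regret and gap bounds have orders $N_1/\sqrt{N_0/\mathtt C+N_1}$ and $1/\sqrt{N_0/\mathtt C+N_1}$, for suitable concentrability coefficients $\mathtt C$. Their lower bound uses a family of two-armed contextual bandits.

Later work sharpens the dependence on dimension and coverage, again through specially chosen hard families (Vijayan et al., 2026; Chandak et al., 2026; Wu et al., 2026). In the other direction, optimism is known to be suboptimal on some linear bandits (Lattimore and Szepesvári, 2017; Xu, 2026). Neither line of work limits the improvement available on a given problem, where the offline data may already have excluded the hard family. Appendix A discusses the literature further. We ask:

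> *Given what the offline data reveal, by how much can any learner outperform augmented optimism?*

Our contributions are the following.

- **No polynomial gain in tabular regret.** For every MDP and every $\rho$, an explicit quantity bounds the regret of the augmented algorithm from above and that of every competitor from below (Theorem 4.1).
- **A square-root law for linear bandits.** For every feature map, parameter and $\rho$, a competitor can at best reduce the regret to its square root. Its gap can be smaller only by a factor of the order of its own regret (Theorem 4.2).
- **A matching example.** Both limits are attained in dimension two, along the whole trade-off curve. The loss comes from the Eluder-type condition of the framework, so changing the oracle does not remove it (Theorem 5.1).

**Table 1.** Lower bounds for hybrid learning. $R,G_0$ are the regret and gap of the augmented algorithm, and $B,G$ are those of a competitor. Our rows suppress logarithms, problem-size factors and lower-order terms.

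| Result | Scope | Regret | Sub-optimality gap |
|---|---|---|---|
| Huang et al. (2025) | one two-armed family | $N_1/\sqrt{N_0/\mathtt C+N_1}$ | $1/\sqrt{N_0/\mathtt C+N_1}$ |
| Chandak et al. (2026) | unit ball, $k$ uncovered directions | $k\sqrt{N_1}$ | $k/\sqrt{N_1}$ |
| Theorem 4.1 | every tabular MDP and $\rho$ | $B\gtrsim R$ | not treated |
| Theorem 4.2, tight by Theorem 5.1 | every linear bandit and $\rho$ | $B\gtrsim\sqrt R$ | $G\gtrsim G_0/(1+B)$ |

## 2 Problem Formulation

**Notations.** We write $\|v\|_\Lambda^2=v^\top\Lambda v$, $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The symbols $\tilde O,\tilde\Omega$ hide polylogarithmic factors in $N_0$, $N_1$ and the size parameters of the problem. Throughout, $N_1\ge3$ and $\delta=N_1^{-2}$.

### 2.1 Preliminaries

An episodic MDP $M$ has $S$ states, $A$ actions, horizon $H$, initial distribution $q$, transitions $P$ and mean rewards $r$. We index by triples $z=(h,x,a)$, of which there are $Z=HSA$. An observed reward is $r(z)$ plus independent standard Gaussian noise.

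A Markov policy $\pi$ visits $z$ with probability $\mu^\pi(z)$ and has value $V^\pi=\langle\mu^\pi,r\rangle$. Fix a deterministic optimal policy $\pi^*$, and set $\mu^*=\mu^{\pi^*}$ and $\Delta(\pi)=V^{\pi^*}-V^\pi$. The MDP $M+u$ has mean rewards $r+u$ and is otherwise identical to $M$.

### 2.2 Hybrid Learning

A learner $\mathsf L$ observes $N_0$ independent trajectories of $\rho$. It adaptively executes Markov policies $\pi_1,\dots,\pi_{N_1}$ and outputs $\hat\pi$. Its regret and sub-optimality gap are
$$\mathrm{Reg}_M(\mathsf L)=\mathbb E\sum_{t=1}^{N_1}\Delta(\pi_t),\qquad \mathrm{Gap}_M(\mathsf L)=\mathbb E\,\Delta(\hat\pi).$$
Both expectations include the offline data.

## 3 The Augmentation Framework and a Local Benchmark

**The framework.** We write $\mathsf{Aug}$ for Algorithm 1 of Huang et al. (2025). Before episode $t$, an oracle maps all offline and online data to estimates $\hat V_t^\pi$ and widths $\hat U_t^\pi$. The policy $\pi_t$ maximizes $\hat V_t^\pi+\hat U_t^\pi$. The output maximizes $\hat V_{N_1+1}^\pi-\hat U_{N_1+1}^\pi$.

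**Definition 3.1 (Admissible oracle).** An oracle is *$C$-admissible* on $M$, where $C\ge1$, if with probability at least $1-\delta$,
$$|\hat V_t^\pi-V^\pi|\le\hat U_t^\pi\quad\text{for all }t,\pi,\qquad\text{and}\qquad\sum_{t=1}^{N_1}(\hat U_t^{\pi_t})^2\le C^2 .$$

These are the confidence requirement and the Eluder-type condition of Huang et al., applied to the widths used during the run.

**The benchmark.** A learner tailored to a single model has zero regret on it. We therefore require the competitor to handle nearby models too.

**Definition 3.2 (Offline neighborhood).** Given a radius $\kappa$ and a symmetric convex set $\mathcal U$ of reward perturbations, let
$$\mathcal N(M)=\{M+u:\ u\in\mathcal U,\ N_0\langle\mu^\rho,u^2\rangle\le\kappa^2\}.$$
A learner *achieves $(B,G)$ near $M$* if its regret is at most $B$ and its gap is at most $G$ on every model in $\mathcal N(M)$.

On $\mathcal N(M)$, the law of the offline dataset stays within KL divergence $\kappa^2/2$ of its law under $M$. Our radii are polynomial in the problem size and logarithmic in $N_0,N_1$. The neighborhood thus shrinks at rate $\tilde O(N_0^{-1/2})$ wherever $\rho$ has coverage. The competitor may know $M$ and $\rho$.

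## 4 Lower Bounds

### 4.1 Tabular MDPs

Let $r\in[0,1]$. Let $c_t(z)$ be the larger of $1$ and the pooled number of visits to $z$ before episode $t$. Let $\hat r,\hat P$ be the empirical estimates, with $\hat r=0$ and $\hat P$ uniform at unvisited triples. With the tabular oracle of Huang et al., $\pi_t$ is the greedy optimal policy of the model $(\hat P,\hat r+b_t)$, where $b_t=\beta/\sqrt{c_t}$. We take
$$L=\log\frac{8SZ(N_0+N_1)}\delta,\qquad\beta=4H\sqrt L,\qquad\gamma=\beta\sqrt{5L},\qquad\kappa=\lceil24\gamma Z\rceil,$$
and $\mathcal U=\{u:\|u\|_\infty\le1\}$.

Define $\Gamma(M,\rho)$ as the supremum of $n\Delta(\pi)$ over all $n\in[N_1]$ and all $\pi$ such that, for some $z$,
$$\Delta(\pi)\le\frac\kappa2\cdot\frac{\mu^\pi(z)-\mu^*(z)}{\sqrt{\kappa^2+N_0\mu^\rho(z)+n\mu^\pi(z)}}.\tag{1}$$
Informally, $\Gamma$ is the most regret that one policy can accumulate before the data rule it out.

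**Theorem 4.1.** *For every tabular $M$ and every $\rho$,*
$$\mathrm{Reg}_M(\mathsf{Aug})\le\tilde O\big(Z\,\Gamma(M,\rho)+H^6S^3A^2\big).$$
*Every learner that achieves $(B,G)$ near $M$ has $B\ge\Gamma(M,\rho)/(64\kappa^2)$. Consequently,*
$$\mathrm{Reg}_M(\mathsf{Aug})\le\tilde O(H^6S^3A^3)\,(1+B).$$

**Remark 4.1.** Huang et al. observe that regret depends on coverage of sub-optimal policies. Condition (1) identifies which part of that coverage matters: the triples that a near-optimal policy visits *more often* than $\pi^*$, weighted by the excess. If $\mu^\pi\le\mathtt C\mu^\rho$ for all $\pi$, dropping $\mu^*$ from (1) gives $\Gamma\le\kappa N_1/\sqrt{N_0/\mathtt C+N_1}$, which has the form of their bound.

### 4.2 Linear Contextual Bandits

Now $H=1$ and $r(x,a)=\phi(x,a)^\top\theta^*$, with $\phi(x,a)$ and $\theta^*$ in the unit ball of $\mathbb R^d$. Let $q_*=\min_xq(x)>0$. An ordinary linear bandit has one context, so $q_*=1$.

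Let $\Lambda_t=dI_d+\sum\phi\phi^\top$, summed over the pooled data before episode $t$, and let $\hat\theta_t$ be the corresponding ridge estimate. The Lin-UCB oracle uses $b_t=\beta\|\phi\|_{\Lambda_t^{-1}}$. In each context, $\pi_t$ picks an arm maximizing $\phi^\top\hat\theta_t+b_t$, and $\hat\pi$ picks one maximizing $\phi^\top\hat\theta_{N_1+1}-b_{N_1+1}$. We take
$$L=\log\frac{3d(1+N_0+N_1)}\delta,\qquad\beta=6\sqrt{dL},\qquad\kappa=26\sqrt d\,L,\qquad W=18\sqrt L,$$
and $\mathcal U=\{\phi^\top v:\|v\|_2\le W\}$.

**Theorem 4.2 (Square-root law).** *For every such $M$ and every $\rho$, any learner that achieves $(B,G)$ near $M$ satisfies*
$$\mathrm{Reg}_M(\mathsf{Aug})\le\tilde O\!\left(\frac{(B+d^2)B}{q_*}\right)+\frac3{N_1},\qquad
\mathrm{Gap}_M(\mathsf{Aug})\le\tilde O\!\left(\frac{(B+d^2)G}{q_*}\right)+\frac3{N_1^2}.$$
*The bounds do not depend on the number of arms.*

*Proof sketch.* A mistake of size $\varepsilon$ by $\mathsf{Aug}$ identifies a segment in $\mathcal N(M)$ along which the optimal value departs from linearity by about $\varepsilon$. Away from the endpoints, a learner with regret $B$ collects only $\tilde O(B+d^2)$ information about its position on the segment. It therefore cannot separate points at distance about $(B+d^2)^{-1/2}$. At that scale, some second difference of the optimal value is at least about $\varepsilon/(B+d^2)$. The learner loses this amount in every episode and in its output. Appendix C gives the details.

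The same segments show why a worst-case analysis over the unit ball cannot detect the square root.

**Proposition 4.3.** *If a learner has regret at most $B$ and gap at most $G$ for all $\|\theta\|_2\le1$, then for every $M$ as above,*
$$\mathrm{Reg}_M(\mathsf{Aug})\le\tilde O(d/q_*)B+3/N_1,\qquad\mathrm{Gap}_M(\mathsf{Aug})\le\tilde O(d/q_*)G+3/N_1^2.$$

**Remark 4.2.** Thus $\mathsf{Aug}$ is minimax optimal up to $\tilde O(d/q_*)$ for every feature map and behavior policy. The hard models in this proposition lie near $\theta=0$, however. A small offline dataset with clearly nonzero rewards excludes them.

## 5 A Matching Example

Take one context and $d=2$, with $\kappa,W$ as in Section 4.2. Fix $\eta\in[N_1^{-1},N_1^{-1/2}]$ and put $\sigma=1/(16W)$. There are ordinary arms $a\in\{k/N_1:k\in\mathbb Z,\ |k|\le N_1\}$ and one *probe* $\circ$, with features
$$\phi(a)=\big(1-\tfrac12\eta a^2,\ \sigma\eta a\big),\qquad\phi(\circ)=(0,\sigma).$$
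The behavior policy always plays $a=0$. We assume $N_0\ge256\kappa^2$, which holds once $N_0$ exceeds a constant multiple of $\log^2N_1$. Let $\mathcal M_0$ consist of the models with $\theta_1=1/2$ and $|\theta_2|\le1/2$.

**Theorem 5.1.**

*(a) For every integer $1\le m\le N_1/2$, a single learner achieves*
$$B=2m+\frac{15\eta N_1}m,\qquad G=\frac{15\eta}m$$
*near every $M\in\mathcal M_0$.*

*(b) Run $\mathsf{Aug}$ with any oracle that is $C$-admissible on $\mathcal M_0$, and suppose the executed policies are deterministic. If $y_0=\min\{1/(17C),\sigma/2\}$ is at least $1/N_1$, then*
$$\sup_{M\in\mathcal M_0}\mathrm{Reg}_M(\mathsf{Aug})\ge\frac{y_0^2\eta N_1}4,\qquad\sup_{M\in\mathcal M_0}\mathrm{Gap}_M(\mathsf{Aug})\ge\frac{y_0^2\eta}4.$$
*The second bound holds for any rule for choosing $\hat\pi$.*

**Remark 5.1 (Tightness).** Lin-UCB is $O(L)$-admissible here (Appendix C.1), so $y_0=\tilde\Omega(1)$. Put $R=\eta N_1$, which can be any number in $[1,\sqrt{N_1}]$. Lin-UCB has regret $\tilde\Omega(R)$ and gap $\tilde\Omega(\eta)$. For every $m\in[\sqrt R,N_1/2]$, part (a) gives regret $O(m)$ and gap $O(\eta/m)$. Both inequalities of Theorem 4.2 are therefore tight up to logarithms. For $\eta=N_1^{-1/2}$ the orders are:

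| Learner | Regret | Gap |
|---|---|---|
| $\mathsf{Aug}$ as in (b), with $C=\tilde O(1)$ | $N_1^{1/2}$ | $N_1^{-1/2}$ |
| smallest regret | $N_1^{1/4}$ | $N_1^{-3/4}$ |
| smallest gap at the regret of $\mathsf{Aug}$ | $N_1^{1/2}$ | $N_1^{-1}$ |
| smallest gap | $N_1$ | $N_1^{-3/2}$ |

In particular, no learner is optimal for both objectives on this example.

**Remark 5.2 (No prior knowledge is needed).** The learner can first spend $O(\log N_1)$ pulls to check that $\theta$ lies in the region where (a) applies, and run $\mathsf{Aug}$ otherwise (Appendix D). It then has regret $\tilde O(\sqrt{N_1})$ on the whole unit ball and $\tilde O(N_1^{1/4})$ near $\mathcal M_0$.

## 6 Conclusion

Against a competitor that must handle the offline neighborhood, augmented optimism loses no power of the sample size in tabular regret. In linear bandits, the largest possible improvement is a square root in regret, and the largest improvement factor in the gap is the regret the competitor pays.

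We have not optimized the problem-size factors or the radius $\kappa$. Two questions remain: whether the factor $1/q_*$ is necessary, and what the corresponding law is for the gap in tabular MDPs.

## A Related Works

**Hybrid bandits.** For unstructured arms, pooled UCB is nearly minimax optimal for every vector of offline counts (Cheung and Lyu, 2024; Sentenac et al., 2025). For linear bandits, Vijayan et al. (2026) and Chandak et al. (2026) obtain matching bounds in particular coverage regimes. The latter leave arbitrary coverage open. Proposition 4.3 handles every behavior policy and action set up to a factor $\tilde O(d)$, while their results are sharper in $d$ where they apply.

**Hybrid RL.** Wagenmaker and Pacchiano (2023) study instance-dependent policy identification. Wu et al. (2026) give gap-dependent and worst-case bounds under transition shift. Theorem 4.1 instead gives a lower bound around each prescribed MDP, with its transitions and behavior policy held fixed.

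**Limits of optimism.** It is well known that optimism ignores informative but inferior arms (Russo and Van Roy, 2014; Lattimore and Szepesvári, 2017), and our probe uses this idea. The closest separation we know is that of Xu (2026), who shows a polynomial finite-horizon loss for a specified calibration of Lin-UCB. Theorem 5.1 covers all admissible oracles that play deterministic policies, in dimension two. To our knowledge, no converse limiting the size of such a separation was known.

Tension between cumulative and final performance appears in Bubeck et al. (2009) and Wagenmaker et al. (2022). Competing with the asymptotically optimal rate on a single instance (Wagenmaker and Foster, 2023) is a different benchmark from ours.

**Techniques.** Reduction to one-dimensional subproblems is classical (Donoho and Liu, 1991). Bounding information by regret appears in Broder and Rusmevichientong (2012) and underlies the theory of Foster et al. (2021). Our tabular proof uses the surplus viewpoint of Simchowitz and Jamieson (2019) and the $(1+1/H)$ recursion of Azar et al. (2017). Narang et al. (2024) use occupancy differences for policy identification.

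## B Missing Proofs for Tabular MDPs

### B.1 Two General Lemmas

Given $M$ and $u$, write $g(s)$, $\Delta_s$ and $\mathbb E_s$ for the optimal value, the gap function and expectation in $M+su$. The function $g$ is a maximum of affine functions, so it is convex.

**Lemma B.1.** *Let $\nu>0$, $n\in[N_1]$ and $j=g(s+\nu)+g(s-\nu)-2g(s)$. Suppose a learner satisfies*
$$\nu^2\Big(N_0\langle\mu^\rho,u^2\rangle+\mathbb E_{s-\nu}\sum_{t\le n}\langle\mu^{\pi_t},u^2\rangle\Big)\le\frac14.\tag{2}$$
*Then its regret is at least $nj/4$ on one of the models $M+(s\pm\nu)u$. If $n=N_1$, its gap is at least $j/4$ on one of them.*

*Proof.* Values are affine in $s$, so $\Delta_{s+\nu}(\pi)+\Delta_{s-\nu}(\pi)\ge j$ for every $\pi$. Consider the offline data, the learner's randomness and the first $n$ episodes. By the chain rule, the KL divergence from their law at $s-\nu$ to their law at $s+\nu$ is twice the left side of (2). Pinsker's inequality bounds the total variation distance by $1/2$.

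Hence any policy determined by these observations has expected gaps summing to at least $j/2$ over the two models. Apply this to $\pi_1,\dots,\pi_n$, and to $\hat\pi$ when $n=N_1$. ∎

**Lemma B.2.** *Let $Y_i\in[0,1]$ be adapted, with conditional means $\bar Y_i$. With probability at least $1-e^{-L}$, we have $\sum_{i\le k}\bar Y_i\le2\sum_{i\le k}Y_i+2L$ for all $k$.*

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(\bar Y_i/2-Y_i)$ is a supermartingale. Apply Ville's inequality. ∎

### B.2 Proof of the Upper Bound in Theorem 4.1

Below, $Pf$ and $\hat Pf$ denote next-state expectations from $z=(h,x,a)$. Let
$$\bar c_t=N_0\mu^\rho+\sum_{i<t}\mu^{\pi_i},\qquad\alpha_t=(\mu^{\pi_t}-\mu^*)_+.$$

**Step 1: Concentration.** With probability at least $1-\delta$, for all $t,z,x'$,
$$|\hat r-r|+|(\hat P-P)V^*_{h+1}|\le3H\sqrt{L/c_t},\qquad\|\hat P-P\|_1\le2\sqrt{SL/c_t},$$
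$$\hat P(x'|z)\le(1+1/H)P(x'|z)+2HL/c_t,\qquad1+\bar c_t\le5Lc_t.\tag{3}$$
The first bound follows from Gaussian and Hoeffding tails. The second follows from $\Pr(\|\hat p-p\|_1\ge s)\le2^Se^{-cs^2/2}$ for $c$ samples (Weissman et al., 2003). The third follows from Bernstein's inequality and $\sqrt{2pL/c}\le p/H+HL/(2c)$. The fourth follows from Lemma B.2.

A union bound over triples and visit counts gives failure probability at most $7SZ(N_0+N_1)e^{-L}\le\delta$. The first three bounds are trivial at unvisited triples. We work on this event, since its complement adds at most $H$ to the expected regret.

Set $\tau=H/\sqrt S$. The first two bounds imply
$$|\hat r-r+(\hat P-P)f|\le b_t\quad\text{whenever }V^*_{h+1}\le f\le V^*_{h+1}+\tau.\tag{4}$$

**Step 2: Only excess occupancy matters.** We show that
$$\Delta(\pi_t)\le2\langle\alpha_t,b_t\rangle+9S^{3/2}H^3L\,\langle\mu^{\pi_t},b_t^2\rangle.\tag{5}$$
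Write $b=b_t$, and let $\bar Q,\bar V$ be the optimal value functions of $(\hat P,\hat r+b)$. Backward induction with (4) gives $\bar V\ge V^*$. At the action of $\pi_t$, (4) also gives
$$\bar V_h-V_h^*\le2b+\hat P(\bar V_{h+1}-V^*_{h+1}).$$
Let $F_h(x)$ be the expected sum of $b^2$ from $(h,x)$ onward under $\pi_t$ and $\hat P$. Unrolling the recursion and using $2b\le\tau/H+\sqrt S\,b^2$, we get
$$\bar V_h-V_h^*\le\tau+\sqrt S\,F_h.\tag{6}$$

Define
$$\tilde Q_h(x,a)=\min\{\bar Q_h(x,a),V_h^*(x)+\tau\},\qquad\tilde V_h=\max_a\tilde Q_h,\qquad\zeta=\tilde Q_h-r-P\tilde V_{h+1},$$
with $\tilde V_{H+1}=0$. Then $V^*\le\tilde V\le V^*+\tau$. The pair $(\tilde Q,\tilde V)$ solves the Bellman optimality equations of $M+\zeta$, and $\pi_t$ is greedy for $\tilde Q$. So $\pi_t$ is optimal in $M+\zeta$, which gives
$$\Delta(\pi_t)\le\langle\mu^{\pi_t}-\mu^*,\zeta\rangle.$$

Both arguments of the minimum are at least $r+P\tilde V_{h+1}$. For the first, use $\bar V\ge\tilde V$ and (4). For the second, use $V_h^*\ge r+PV_{h+1}^*$. Hence $\zeta\ge0$. Also, (4) and (6) give $\zeta\le2b+\sqrt S\,\hat PF_{h+1}$. Since $\alpha_t\le\mu^{\pi_t}$, and $\hat PF_{h+1}\le F_h$ at the action of $\pi_t$,
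$$\Delta(\pi_t)\le2\langle\alpha_t,b\rangle+\sqrt S\sum_h\mathbb E_{P,\pi_t}F_h(x_h).$$
Finally, $F\le H\beta^2$ and (3) imply $F_h\le3SH^2L\,b^2+(1+1/H)PF_{h+1}$. Therefore $\mathbb E_{P,\pi_t}F_h(x_h)\le9SH^2L\langle\mu^{\pi_t},b^2\rangle$, and (5) follows.

**Step 3: Sum over episodes.** By (3), $b_t\le\gamma/\sqrt{1+\bar c_t}$. For $w\ge1$, we have $w^{-1/2}\le2(\kappa^2+w)^{-1/2}+\kappa/w$. Using $\bar c_{t+1}\le1+\bar c_t$, inequality (5) becomes
$$\Delta(\pi_t)\le4\gamma\sum_z\frac{\alpha_t(z)}{\sqrt{\kappa^2+\bar c_{t+1}(z)}}+\xi_t,\qquad
\xi_t=(2\gamma\kappa+9S^{3/2}H^3L\gamma^2)\sum_z\frac{\mu^{\pi_t}(z)}{1+\bar c_t(z)}.$$
Since $y\le2\log(1+y)$ on $[0,1]$, telescoping gives $\sum_t\mu^{\pi_t}(z)/(1+\bar c_t(z))\le2L$. The episodes with $\Delta(\pi_t)\le2\xi_t$ therefore contribute $\tilde O(H^6S^3A^2)$.

Every other episode has a triple $z_t$ with
$$\Delta(\pi_t)\le\frac\kappa3\cdot\frac{\alpha_t(z_t)}{\sqrt{\kappa^2+\bar c_{t+1}(z_t)}}.$$
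Those with $\alpha_t(z_t)\le1/N_1$ contribute at most $1$ in total. Group the rest by $z_t$ and by the dyadic interval containing $\alpha_t(z_t)$. There are at most $Z\lceil\log_2N_1\rceil$ groups.

Let $t$ be the $k$-th episode of a group with triple $z$. Each of the first $k$ episodes of that group has occupancy at least $\mu^{\pi_t}(z)/2$ at $z$. Hence
$$\kappa^2+\bar c_{t+1}(z)\ge\tfrac12\big(\kappa^2+N_0\mu^\rho(z)+k\mu^{\pi_t}(z)\big).$$
Because $\sqrt2/3<1/2$, condition (1) holds for $\pi_t$ with $n=k$, so $\Delta(\pi_t)\le\Gamma/k$. Each group contributes at most $(1+\log N_1)\Gamma$. ∎

### B.3 Proof of the Lower Bound in Theorem 4.1

Let $(\pi,z,n)$ satisfy (1) with $\Delta(\pi)>0$. Set
$$\alpha=\mu^\pi(z)-\mu^*(z)>0,\qquad T=\kappa^2+N_0\mu^\rho(z)+n\mu^\pi(z),\qquad\nu=\frac1{4\sqrt T},\qquad m=4\kappa.$$
By (1), it suffices to show $B\ge n\alpha/(128\kappa\sqrt T)$. Since $n\alpha\le T$, we may assume $B\le\sqrt T$. Let $u$ be the indicator of $z$. Then $M+su\in\mathcal N(M)$ for $|s|\le m\nu$.

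**Step 1: Locate a change of slope.** Let $D_k=[g((k+1)\nu)-g(k\nu)]/\nu$. These numbers lie in $[0,1]$ and are nondecreasing. Evaluating $\pi^*$ at $s=-\nu$ gives $D_{-1}\le\mu^*(z)$. Evaluating $\pi$ at $s=m\nu$ and using (1) gives $D_{m-1}\ge\mu^*(z)+\alpha/2$.

Let $k\in\{0,\dots,m-1\}$ be the first index with $y:=D_k-D_{k-1}\ge\alpha/(2m)$. By minimality, $D_{k-1}\le\mu^*(z)+\alpha/2\le\mu^\pi(z)$. The second difference of $g$ at $s=k\nu$ equals $\nu y$.

**Step 2: Bound the information.** For every policy $\pi'$,
$$2\nu\mu^{\pi'}(z)\le g(s+\nu)-g(s-\nu)+\Delta_{s-\nu}(\pi')\le\nu\big(2\mu^\pi(z)+y\big)+\Delta_{s-\nu}(\pi').$$
Take $n'=\min\{n,\lceil T/y\rceil\}$, so that $n'y\le2T$. Over $n'$ episodes, the left side of (2) is at most $2T\nu^2+\nu B/2\le1/4$. Lemma B.1 gives
$$B\ge\frac{n'\nu y}4\ge\frac{\min\{n\alpha/(2m),T\}}{16\sqrt T}=\frac{n\alpha}{128\kappa\sqrt T}.$$
The last claim of the theorem follows from $Z\kappa^2=\tilde O(H^5S^3A^3)$. ∎

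## C Missing Proofs for Linear Contextual Bandits

Write $\Delta(x,a)=r(x,\pi^*(x))-r(x,a)$. Put $K_0=6dL\beta^2$ and $K=81K_0=\tilde O(d^2)$.

### C.1 Mistakes Identify Hard Directions

A function $u=\phi^\top v$ is an *$(n,\varepsilon)$-witness* if:

- **(W1)** $\|v\|_2\le W$ and $N_0\langle\mu^\rho,u^2\rangle\le\kappa^2$;
- **(W2)** $n\langle\mu^*,u^2\rangle\le K$ and $n\varepsilon^2\le K$;
- **(W3)** some pair $(x_0,a_0)$ satisfies $u(x_0,a_0)-u(x_0,\pi^*(x_0))\ge2\Delta(x_0,a_0)\ge2\varepsilon$.

Whether an $(n,\varepsilon)$-witness exists is a deterministic property of the instance.

**Lemma C.1.** *Let $\varepsilon_1\ge\dots\ge\varepsilon_{N_1}$ be the sorted values of $\Delta(\pi_t)$ in a run of $\mathsf{Aug}$. With probability at least $1-\delta$, an $(n,\varepsilon_n)$-witness exists whenever $\varepsilon_n>0$, and an $(N_1,\Delta(\hat\pi))$-witness exists if $\Delta(\hat\pi)>0$.*

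*Proof.* **Step 1: Concentration.** Each of the following three events fails with probability at most $\delta/3$.

(i) By Theorem 2 of Abbasi-Yadkori et al. (2011), for all $t$,
$$\|\hat\theta_t-\theta^*\|_{\Lambda_t}\le\sqrt d+\sqrt{2\log(3/\delta)+d\log(1+N_0+N_1)}\le\beta/2.$$

(ii) The elliptical potential lemma (their Lemma 11) gives
$$\sum_t\|\phi(x_t,a_t)\|^2_{\Lambda_t^{-1}}\le2\log\frac{\det\Lambda_{N_1+1}}{\det\Lambda_1}\le2dL.$$
Lemma B.2 then gives $\sum_t\langle\mu^{\pi_t},b_t^2\rangle\le K_0$. Together with (i), this shows that Lin-UCB is $\sqrt{K_0}$-admissible.

(iii) With $\Sigma=\mathbb E_\rho[\phi\phi^\top]$, we have $N_0\Sigma\preceq2L\Lambda_1$. To see this, recall that independent symmetric matrices satisfy $\mathbb E\operatorname{tr}e^{\sum Y_i}\le\operatorname{tr}e^{\sum\log\mathbb Ee^{Y_i}}$ (Tropp, 2012, Lemma 3.4). Take $Y_0=N_0\Sigma/2$, and $Y_i=-\phi_i\phi_i^\top$ for the offline samples. For $i\ge1$ we have $\mathbb Ee^{Y_i}\preceq I_d-\Sigma/2$, so the right side is at most $d$. Markov's inequality gives $N_0\Sigma\preceq2\sum_i\phi_i\phi_i^\top+2LI_d$ except with probability $de^{-L}$.

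**Step 2: The optimal arm has small width.** By (i) and the choice of $\pi_t$, in every context,
$$\Delta(x,\pi_t(x))+\tfrac12b_t(x,\pi^*(x))\le\tfrac32b_t(x,\pi_t(x)).$$
With (ii) and Jensen's inequality, this gives $n\varepsilon_n^2\le\sum_t\Delta(\pi_t)^2\le K$. The widths are nonincreasing in $t$, so for $n\le\min\{t,N_1\}$,
$$n\langle\mu^*,b_t^2\rangle\le\sum_{i\le n}\langle\mu^*,b_i^2\rangle\le9K_0.\tag{7}$$
The choice of $\hat\pi$ gives $\Delta(x,\hat\pi(x))\le\frac32b_{N_1+1}(x,\pi^*(x))$. By (7), $N_1\Delta(\hat\pi)^2\le K$.

**Step 3: Construct the direction.** For the first claim, choose $t\ge n$ with $\Delta(\pi_t)\ge\varepsilon_n$ and set $\pi=\pi_t$. Such a $t$ exists because at least $n$ episodes have gap at least $\varepsilon_n$. For the second claim, set $n=N_1$, $t=N_1+1$ and $\pi=\hat\pi$.

Choose $x_0$ such that $a_0=\pi(x_0)$ has $\Delta(x_0,a_0)\ge\Delta(\pi)$. Let $w=\phi(x_0,a_0)-\phi(x_0,\pi^*(x_0))\ne0$. The widths of these two arms differ by at most $\beta\|w\|_{\Lambda_t^{-1}}$. Under either selection rule, it follows that $-w^\top\hat\theta_t\le\beta\|w\|_{\Lambda_t^{-1}}$. By (i),
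$$\Delta(x_0,a_0)\le\tfrac32\beta\|w\|_{\Lambda_t^{-1}}.$$
Take $v=3\beta\Lambda_t^{-1}w/\|w\|_{\Lambda_t^{-1}}$. The last display gives (W3). Since $\|v\|_{\Lambda_t}=3\beta$, condition (W1) follows from $\Lambda_t\succeq\Lambda_1\succeq dI_d$ and (iii). Since $|u|\le3b_t$, condition (W2) follows from Step 2. ∎

### C.2 Hard Directions Constrain Every Learner

**Lemma C.2.** *Suppose an $(n,\varepsilon)$-witness exists with $\varepsilon>0$, and a learner achieves $(B,G)$ near $M$. Put*
$$J=\kappa^2+6K+12WB,\qquad\ell=\Big\lceil\log_2\frac{4W}{q_*\varepsilon}\Big\rceil.$$
*Then $q_*n\varepsilon\le864\,\ell JB$. If $n=N_1$, then also $q_*\varepsilon\le864\,\ell JG$.*

*Proof.* **Step 1: Normalize.** Define the nonnegative convex functions
$$f_x(s)=\max_a(r+su)(x,a)-(r+su)(x,\pi^*(x)),$$
$$\psi(s)=g(s)+g(-s)-2g(0)=\sum_xq(x)\big(f_x(s)+f_x(-s)\big).$$
By (W3), $f_{x_0}(1)\ge\varepsilon$, so $\psi(1)\ge q_*\varepsilon$. Multiply $u$ by a factor in $(0,1]$ to make $\psi(1)=q_*\varepsilon$. This preserves (W1) and (W2). Now $0\le f_x\le\varepsilon$ on $[-1,1]$ for every $x$, and $M+su\in\mathcal N(M)$ for $|s|\le1$.

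**Step 2: Information costs regret.** Let $\omega\in(0,1]$ and $|s|\le1-\omega$. Evaluating arm $a$ at $s\pm\omega$ gives
$$\pm\omega\big(u(x,a)-u(x,\pi^*(x))\big)\le f_x(s\pm\omega)-f_x(s)+\Delta_s(x,a)\le\varepsilon+\Delta_s(x,a).$$
Also $\Delta_s(x,a)\le2(1+W)\le4W$. Therefore
$$\omega^2u(x,a)^2\le3u(x,\pi^*(x))^2+3\varepsilon^2+12W\Delta_s(x,a).$$
Sum over the first $n$ episodes and use (W1), (W2) and the regret bound $B$ to obtain
$$N_0\langle\mu^\rho,u^2\rangle+\mathbb E_s\sum_{t\le n}\langle\mu^{\pi_t},u^2\rangle\le J/\omega^2.\tag{8}$$

**Step 3: Find curvature away from the endpoints.** Let $s_k=1-2^{-k}$ and $p_k=\psi(s_{k+1})-\psi(s_k)$ for $k\ge0$. Since $\psi$ is $2W$-Lipschitz,
$$\sum_{k<\ell}p_k=\psi(s_\ell)\ge q_*\varepsilon-2W2^{-\ell}\ge q_*\varepsilon/2.$$
Let $k$ be the first index with $p_k\ge q_*\varepsilon/(2\ell)$. Set $\omega=2^{-k-1}$, $m=\lceil2\sqrt J\rceil$ and $\nu=\omega/m$. Note that $m^2\le9J$.

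If $k\ge1$, divide $[s_{k-1},s_{k+1}]$ into $3m$ cells of length $\nu$. By convexity, $\psi$ increases by at least $p_k/m$ on the last cell, and by at most $p_{k-1}/(2m)\le p_k/(2m)$ on the first.

If $k=0$, divide $[-1/2,1/2]$ into $2m$ cells of length $\nu$. The increment on the last cell is at least $p_0/m$. The increment on the first is nonpositive, since $\psi$ is even and convex.

In both cases, the second differences of $\psi$ at the interior grid points sum to at least $p_k/(2m)$. One of them, at a point $s$, is thus at least $p_k/(6m^2)$. It equals the sum of the second differences of $g$ at $s$ and at $-s$. Replacing $s$ by $-s$ if necessary,
$$g(s+\nu)+g(s-\nu)-2g(s)\ge\frac{p_k}{12m^2}\ge\frac{q_*\varepsilon}{216\,\ell J},\qquad|s\pm\nu|\le1-\omega.$$
By (8), the left side of (2) is at most $J/m^2\le1/4$. Lemma B.1 gives both claims. ∎

**Proof of Theorem 4.2.** We have $J=\tilde O(d^2+B)$, and $\ell=\tilde O(1)$ when $\varepsilon\ge\delta$. On the event of Lemma C.1, Lemma C.2 gives
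$$\varepsilon_n\le\delta+\tilde O\Big(\frac{JB}{q_*n}\Big)\quad\text{for all }n,\qquad\Delta(\hat\pi)\le\delta+\tilde O\Big(\frac{JG}{q_*}\Big).$$
Sum the first bound over $n$. All gaps are at most $2$, so the complementary event adds at most $2N_1\delta$ to the regret and $2\delta$ to the gap. ∎

**Proof of Proposition 4.3.** Take an $(n,\varepsilon)$-witness $u=\phi^\top v$, and consider the line $\theta=sv$ through the origin. Let
$$D=\sum_xq(x)\big(\max_au(x,a)-\min_au(x,a)\big)\ge q_*\varepsilon.$$
The second difference of the optimal value at $0$, with step $\nu$, is $\nu D$. Since $|u(x,a)|\le|u(x,\pi^*(x))|+D/q_*$, every learner satisfies (2) with
$$\nu=\tfrac12\big(\kappa^2+2K+2nD^2/q_*^2\big)^{-1/2}.$$
Moreover, $\|\nu v\|_2\le W/(2\kappa)\le1$. The product $\nu D$ is increasing in $D$, so (W2) gives $\nu D\ge q_*\varepsilon/(2\sqrt{\kappa^2+4K})$.

Lemma B.1 yields $n\varepsilon\le\tilde O(d/q_*)B$, and $\varepsilon\le\tilde O(d/q_*)G$ when $n=N_1$. Conclude as in the proof of Theorem 4.2. ∎

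## D Missing Proofs in Section 5

All features lie in the unit ball, because $\|\phi(a)\|_2^2\le1-\eta a^2(1-\eta/4-\sigma^2\eta)\le1$. Write $y=\sigma\theta_2$. The mean rewards are
$$r(\circ)=y,\qquad r(a)=\theta_1+\frac{\eta y^2}{2\theta_1}-\frac{\eta\theta_1}2\Big(a-\frac y{\theta_1}\Big)^2.\tag{9}$$

**Proof of Theorem 5.1(a).** Since $\phi(0)=(1,0)$ and $N_0\ge256\kappa^2$, every model in a neighborhood of $\mathcal M_0$ has $|\theta_1-1/2|\le1/16$. It also has $|y|\le\sigma(W+1/2)\le1/8$. We prove the bounds on the larger box
$$\mathcal B=\{(\theta_1,y):3/8\le\theta_1\le5/8,\ |y|\le1/4\}.$$
On $\mathcal B$, the probe is never optimal, $|y/\theta_1|\le2/3$, and both the probe and arm $0$ have gap at most $1$.

The learner pulls arm $0$ and the probe $m$ times each. It projects the two sample means onto $\mathcal B$, obtaining $(\hat\theta_1,\hat y)$. It then plays, and finally outputs, the ordinary arm $\hat a$ nearest to $\hat y/\hat\theta_1$.

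The projected estimate has mean squared error at most $2/m$. The map $(\theta_1,y)\mapsto y/\theta_1$ is $\sqrt{11}$-Lipschitz on $\mathcal B$. Including the rounding error,
$$\mathbb E(\hat a-y/\theta_1)^2\le\frac{44}m+\frac1{2N_1^2}\le\frac{45}m.$$
By (9), $\mathbb E\Delta(\hat a)\le\frac5{16}\cdot\frac{45\eta}m\le\frac{15\eta}m$. The regret is at most $2m+15\eta N_1/m$. ∎

**Proof of Theorem 5.1(b).** **Step 1: The oracle rarely probes.** On the event in Definition 3.1, optimism gives $\Delta(\pi_t)\le2\hat U_t^{\pi_t}$. Hence $\sum_t\Delta(\pi_t)^2\le4C^2$. The probe has gap at least $1/4$ on $\mathcal M_0$, and each $\pi_t$ is a single arm. So the probe is pulled at most $64C^2$ times on this event, and at most $65C^2$ times in expectation.

**Step 2: Two models remain indistinguishable.** Take the base parameter $(1/2,0)$ and the direction $u(a)=\eta a$, $u(\circ)=1$. The models at $s=\pm y_0$ belong to $\mathcal M_0$. Since $u(0)=0$, the offline data contribute nothing to (2). With $s=0$, $\nu=y_0$ and $n=N_1$, the left side of (2) is at most
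$$y_0^2(65C^2+\eta^2N_1)\le66/289<1/4.$$
By (9), $g(0)=1/2$ and
$$g(\pm y_0)\ge\tfrac12+\eta\Big(y_0^2-\frac1{16N_1^2}\Big)\ge\tfrac12+\tfrac12\eta y_0^2.$$
The second difference is thus at least $\eta y_0^2$, and Lemma B.1 gives both bounds. ∎

**Details for Remark 5.2.** With $O(\log N_1)$ pulls of arm $0$ and the probe, estimate $\theta_1$ and $y$ to accuracy $1/32$ with probability at least $1-\delta$. Accept if $|\hat\theta_1-1/2|\le3/32$ and $|\hat y|\le5/32$.

When the estimates are accurate, every model in a neighborhood of $\mathcal M_0$ is accepted, and every accepted model lies in $\mathcal B$. After acceptance, use the learner of part (a) with $m=\lceil\sqrt{\eta N_1}\rceil$, which has regret $O(N_1^{1/4})$. After rejection, run $\mathsf{Aug}$ with Lin-UCB, which has regret $\tilde O(\sqrt{N_1})$ by admissibility.
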